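# A Short Proof of an Exponential Lower Bound for Local Search Proportional Approval Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional Approval Voting (PAV) selects $k$ candidates so as to maximise the sum of the voters' harmonic utilities. Its local search version replaces one committee member at a time for as long as this sum increases. Kraiczy and Elkind proved that, with $\mathrm{poly}(k)$ voters and a suitable initial committee, this may take $\Omega(k^{\log k})$ swaps when swaps are chosen lexicographically. Neoh and Teh raised the bound to $2^{\Omega(k)}$, for every pivoting rule, by encoding hard instances of local max-cut. We give a short, self-contained proof of both bounds. For each $k$ we construct an election with $O(k^4)$ voters and at most $3k$ candidates, and an initial committee from which every run makes at least $2^{\lfloor k/3\rfloor}-1$ swaps. The proof never describes a sequence of swaps: one invariant of a binary counter bounds the length of all runs. With a larger base and the prime number theorem, the same argument shows that the worst case for polynomially many voters is $e^{(1+o(1))k}$ swaps.

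**Keywords:** Committee Elections, Proportional Approval Voting, Local Search

## 1 Introduction

In an approval-based committee election, $n$ voters each approve some of $m$ candidates, and $k$ candidates have to be selected. Proportional Approval Voting (PAV) credits a voter who approves $t$ of the selected candidates with utility $1+\frac12+\dots+\frac1t$, and maximises the total utility, known as the PAV score. The rule has strong fairness guarantees, but is NP-hard to compute.

Aziz et al. [1] therefore proposed a local search version, $\varepsilon$-ls-PAV. Starting from any size-$k$ committee, it swaps a member for a non-member whenever this raises the score by at least $\varepsilon$. For $\varepsilon=n/k^2$ it runs in polynomial time and satisfies extended justified representation. Does it remain fast if every improvement is accepted, however small?

Kraiczy and Elkind [6] showed that it does not. Their main theorem gives elections with $\mathrm{poly}(k)$ voters, and initial committees, on which the lexicographic pivoting rule makes $\Omega(k^{\log k})$ swaps. We give a simpler proof of this theorem. It yields an exponential bound for every pivoting rule, a strengthening first obtained by Neoh and Teh [9].

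### 1.1 Roadmap of the Proof

In Section 3 we define a binary counter with digits $0,1,2$, on which local search from zero can only change the lowest digit or perform a carry. Carries preserve the number stored, so filling the counter takes exponentially many steps.

In Section 4 we turn the counter into an election. Each digit is read by blocks of seven voters. The counter needs exponentially different weights, and division with remainder shows that polynomially many blocks supply them. The main result, Theorem 2, relies on no outside results. Section 4.5, which is not needed for it, determines the base of the exponential.

### 1.2 Related Work

Kraiczy and Elkind [6] build their election in three layers, the first of them recursive. They verify a recursively defined swap sequence by induction, and then analyse how the lexicographic rule shortens it. We keep three of their devices: a chain of candidate groups with one seat each, dummy candidates that set the denominators, and additional voters who prevent swaps between groups. Our unit $\delta$ is their $\delta(r,2r+1)$. Their gadget for this quantity has $2^r$ voters, which limits their chain to logarithmic length.

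Neoh and Teh [9] prove that exponentially large integer objectives can be represented by polynomially many voters (their Lemma 3.3). They use this to encode a class of Boolean local search problems (Proposition 4.4). Applying the encoding to the max-cut instances of Michel and Scott [7] gives their $2^{\Omega(k)}$ bound (Theorem 5.3). Their approach also yields results that we do not reprove, including PLS-completeness. Our Lemma 4 serves the same purpose as their representation lemma, and we claim no novelty for the principle. The integral in its proof is familiar from elementary estimates for primes [8]. Our saving is that Lemma 1 replaces the max-cut construction, and its symmetry lets a single kind of block replace the general encoding.

For objectives whose terms link consecutive variables on a path, Kaznatcheev, Cohen and Jeavons [5] showed that some improving sequence may be exponentially long. Heimann, Hoang and Hougardy [4] showed that all maximal improving sequences from a given start may be, already with five values per variable. Their proof uses explicit tables, case analysis and induction. Lemma 1 is a much shorter proof of this phenomenon with seven values. Binary counters with digits $0,1,2$ are a classical tool in data structures [2].

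## 2 Preliminaries

Let $[t]=\{1,\dots,t\}$ and $H_t=\sum_{j=1}^t\frac1j$, with $H_0=0$. We identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$.

An *election* consists of a set of voters $N$, a set of candidates $C$, a ballot $A_v\subseteq C$ for each $v\in N$, and a committee size $k$. For $V\subseteq N$ and a size-$k$ committee $W\subseteq C$, write
$$\mathrm{pavsc}_V(W)=\sum_{v\in V}H_{|A_v\cap W|}.$$
The *PAV score* of $W$ is $\mathrm{pavsc}_N(W)$. A *swap* $(a,b)$ replaces $a\in W$ with $b\notin W$, and it is *good* if it strictly increases the PAV score.

Following [6], we write $0^+$-ls-PAV for the algorithm that performs good swaps until none is left. All scores are multiples of $1/\mathrm{lcm}([k])$, so this is $\varepsilon$-ls-PAV with $\varepsilon=1/\mathrm{lcm}([k])$. A *pivoting rule* decides which good swap to perform. For example, *lexicographic better response* fixes an order on $C$ and takes the good swap $(a,b)$ for which $(b,a)$ is lexicographically first. A *run* is a complete execution of the algorithm, with any choice of good swaps.

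## 3 Warm-up: A Slow Counter

Fix $r\ge1$. A *state* is a vector $x=(x_0,\dots,x_{r-1})\in\mathbb Z_7^r$, and we always put $x_r=0$. The *digits* of $x$ are
$$u_i(x)=(x_i-2x_{i+1})\bmod 7,\qquad 0\le i<r.$$
One may think of $x_i$ as counting, modulo $7$, the units that have arrived at position $i$. Each unit that arrives at position $i+1$ uses up two of them. The objective is
$$f(x)=\sum_{i=0}^{r-1}g_i(u_i(x)),\qquad\text{where}\quad g_i(u)=\begin{cases}3^i u&\text{if }u\le2,\\-3^r&\text{otherwise.}\end{cases}$$
An *ascent* is a sequence of steps, each of which changes one coordinate and strictly increases $f$, that continues until no such step exists.

**Lemma 1.** *Every ascent from the all-zero state has at least $2^r-1$ steps.*

*Proof.* Initially $f=0$. A state with a digit greater than $2$ has $f\le-3^r+\sum_{i<r}2\cdot3^i=-1$. Hence all digits stay in $\{0,1,2\}$ throughout the ascent.

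In the final state all digits equal $2$. Otherwise, take the least $i$ with $u_i<2$ and add $1$ to $x_i$. This raises $u_i$ by $1$ and, if $i\geq 1$, lowers $u_{i-1}$ from $2$ to $0$. So $f$ increases by at least $3^i-2\cdot3^{i-1}>0$, a contradiction.

The stored number $\Phi=\sum_{i<r}2^iu_i$ therefore goes from $0$ to $2(2^r-1)$. A step in a coordinate $i\ge1$ affects only $u_i$ and $u_{i-1}$. Say it changes them by $\alpha$ and $\beta$, respectively, where $|\alpha|,|\beta|\le2$. By the definition of the digits, $2\alpha+\beta\equiv0\pmod 7$. As $|2\alpha+\beta|\le6$, we get $2\alpha+\beta=0$, so $\Phi$ is unchanged. A step in coordinate $0$ affects only $u_0$, and so changes $\Phi$ by at most $2$. The bound follows. ∎

## 4 Main Result

**Theorem 2.** *For every $k\ge1$ there is an election with committee size $k$, $O(k^4)$ voters and at most $3k$ candidates, and a size-$k$ committee $W_0$, such that every run of $0^+$-ls-PAV from $W_0$ makes at least $2^{\lfloor k/3\rfloor}-1$ swaps.*

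Since $k^{\log k}=2^{O(\log^2k)}$, the theorem of Kraiczy and Elkind follows, in both its adversarial and its lexicographic form.

**Corollary 3** (Kraiczy and Elkind [6]). *For every $k\geq 1$, some election with $\mathrm{poly}(k)$ voters and candidates has a size-$k$ committee from which there is a sequence of $\Omega(k^{\log k})$ good swaps. Moreover, $0^+$-ls-PAV with lexicographic better response performs such a sequence when started from this committee.*

For $k\le2$ the bound in Theorem 2 is zero, so let $k\ge3$ and $r=\lfloor k/3\rfloor$. We will represent each state $x$ by a committee whose score is a constant plus $\delta f(x)$, for a small $\delta>0$, and ensure that good swaps never leave these committees.

### 4.1 First Step: Small Weights from Small Coefficients

Let $\delta=\int_0^1t^r(1-t)^r\,dt$. Since $0\le t(1-t)\le\frac14$ on $[0,1]$, we have $0<\delta\le4^{-r}$.

**Lemma 4.** *For every integer $z$ with $|z\delta|\le1$ there are integers $w_1(z),\dots,w_{2r}(z)$ of absolute value at most $k^2$ such that*
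$$z\delta=\sum_{j=1}^{2r}\frac{w_j(z)}{j(j+1)}.$$

*Proof.* Expand $z\,t^r(1-t)^{r-1}=\sum_{j=1}^{2r}w_jt^{j-1}$, multiply by $1-t$, and integrate over $[0,1]$. This gives the identity with integers $w_j$, which may be large.

For each $j\ge2$, replace $w_j$ by its remainder modulo $j(j+1)$, so that $0\le w_j<j(j+1)\le k^2$. This changes the sum by an integer. As $w_1$ has coefficient $\frac12$, we can restore the identity by adding an even integer to $w_1$. Each term with $j\ge2$ now lies in $[0,1)$, so $|w_1|/2\le|z\delta|+2r-1\le2r$. Thus $|w_1|\le4r\le k^2$. ∎

### 4.2 Second Step: The Block $B(i,u,j)$

The candidates are divided into $k$ *groups*:

- the $r$ groups $\{c_{i,y}:y\in\mathbb Z_7\}$, for $0\le i<r$;
- the singleton $\{c_{r,0}\}$;
- a singleton for each of the *dummy* candidates $d_1,\dots,d_{k-r-1}$.

There are $k+6r\le3k$ candidates, of which at least $2r-1$ are dummies. Write $D_j=\{d_1,\dots,d_j\}$, with $D_0=\varnothing$. The committees with one member from each group are exactly
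$$W(x)=\{c_{i,x_i}:0\le i\le r\}\cup D_{k-r-1},\qquad x\in\mathbb Z_7^r.$$

For $0\le i<r$, $u\in\mathbb Z_7$ and $j\in[2r]$, the *block* $B(i,u,j)$ has seven voters, one for each $y\in\mathbb Z_7$. Voter $y$ approves
$$D_{j-1}\cup\{c_{i,\,2y+u},\ c_{i+1,\,y}\}.$$
Here $2y+u$ is taken modulo $7$, and the non-existent candidates $c_{r,y}$ with $y\ne0$ are omitted. The block tests whether digit $i$ equals $u$.

**Lemma 5.** *For every state $x$,*
$$\mathrm{pavsc}_{B(i,u,j)}(W(x))=7H_{j-1}+\frac2j-\begin{cases}\frac1{j(j+1)}&\text{if }u_i(x)=u,\\0&\text{otherwise.}\end{cases}$$

*Proof.* Each of the seven voters approves $j-1$ dummies. The only other members of $W(x)$ on their ballots are $c_{i+1,x_{i+1}}$ and $c_{i,x_i}$. The former is approved only by voter $y=x_{i+1}$. The latter is approved only by the voter with $2y+u\equiv x_i$, who exists and is unique because $2$ is invertible modulo $7$.

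These two voters coincide exactly when $u_i(x)=u$. If they are different, the two candidates add $\frac2j$ to the score. If they coincide, the two candidates add $\frac1j+\frac1{j+1}=\frac2j-\frac1{j(j+1)}$. ∎

### 4.3 The Final Election

Since $|g_i(u)|\le3^r<1/\delta$, Lemma 4 applies to every $z=g_i(u)$. The election has two kinds of voters.

- **Block voters.** For all $i,u,j$, take $k^2-w_j(g_i(u))$ copies of $B(i,u,j)$. This number is an integer between $0$ and $2k^2$.
- **Guards.** Let $M$ be the largest number of block voters who approve the same non-dummy candidate. For each of the $k$ groups, add $2M$ voters whose ballot is that group.

For each $i$, the blocks with first index $i$ contain $O(k^3)$ voters in total. Candidate $c_{i,y}$ appears only in blocks with first index $i-1$ or $i$, so $M=O(k^3)$. Hence there are $O(k^4)$ voters.

### 4.4 Every Run is Long

*Proof of Theorem 2.* Every guard approves exactly one member of $W(x)$. So by Lemmas 5 and 4 there are constants $K$ and $K'$, independent of $x$, with
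$$\mathrm{pavsc}_N(W(x))=K-\sum_{i=0}^{r-1}\sum_{j=1}^{2r}\frac{k^2-w_j\big(g_i(u_i(x))\big)}{j(j+1)}=K'+\delta f(x).\tag{1}$$

Consider a swap $(a,b)$ at $W(x)$ with $a$ and $b$ in different groups. The guards of $a$'s group lose $2M$ in total, and the guards of $b$'s group gain $2M\cdot\frac12=M$. A block voter gains only if she approves $b$, and then by at most $1$. As $b\notin W(x)$ is not a dummy, the block voters gain at most $M$. Hence the swap is not good.

Swaps within a group correspond exactly to changes of one coordinate of $x$. By (1), such a swap is good if and only if it increases $f$. Thus every run from $W_0=W(0,\dots,0)$ traces an ascent from the all-zero state. By Lemma 1, it makes at least $2^r-1$ swaps. ∎

### 4.5 Extension to a Tight Bound

Counting in base $k$ gives the exact growth rate. Here we use the prime number theorem in the form $\ln\mathrm{lcm}([s])=(1+o(1))s$ as $s\to\infty$ [3, Chapter XXII].

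With $n$ voters, all scores are multiples of $1/\mathrm{lcm}([k])$ in $[0,nk]$. So no run has more than $nk\cdot\mathrm{lcm}([k])$ swaps, which is $e^{(1+o(1))k}$ for $n=\mathrm{poly}(k)$. This standard upper bound (cf. [9]) is attained.

**Theorem 6.** *There are elections with committee size $k$ and $\mathrm{poly}(k)$ voters and candidates, each with an initial committee from which every run of $0^+$-ls-PAV makes $e^{(1+o(1))k}$ swaps as $k\to\infty$.*

*Proof.* For large $k$, put
$$s=k-\lceil2k/\ln k\rceil,\qquad L=\mathrm{lcm}([s]),\qquad r=\lfloor\log_{k+1}L\rfloor,\qquad q=k^2+k+1.$$
Then $r=(1+o(1))k/\ln k$, and so $k-r-1\ge s-1$.

*The counter.* For $x\in\mathbb Z_q^r$, let $u_i=(x_i-kx_{i+1})\bmod q$ and $\Phi=\sum_{i<r}k^iu_i$. Let $g_i(u)=(k+1)^iu$ for $u\le k$, and $g_i(u)=-(k+1)^r$ otherwise. The three steps in the proof of Lemma 1 become:

1. The digits stay at most $k$, because $\sum_{i<r}k(k+1)^i<(k+1)^r$.
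2. They all end at $k$, because $(k+1)^i>k(k+1)^{i-1}$.
3. A step in a coordinate $i\ge1$ preserves $\Phi$, because $q$ divides $k\alpha+\beta$ and $|k\alpha+\beta|\le k^2+k<q$.

So $\Phi$ rises from $0$ to at least $k^r$, by at most $k$ per step. Every ascent from zero thus has at least $k^{r-1}=e^{(1+o(1))k}$ steps.

*The weights.* The integer combinations of the numbers $\frac1{j(j+1)}$, $j\in[s]$, include $1=2\cdot\frac12$. Hence they include $\frac1h=1-\sum_{j<h}\frac1{j(j+1)}$ for all $h\in[s]$. The integers $L/h$, $h\in[s]$, have greatest common divisor $1$, so by Bézout's identity the combinations also include $1/L$. Taking remainders as before proves Lemma 4 with $\delta=1/L$ and with $s$ in place of $2r$. It applies to each $g_i(u)$, since $|g_i(u)|\le(k+1)^r\le L$.

*The election.* Replace $\mathbb Z_7$ by $\mathbb Z_q$ in the groups and blocks. For $j\in[s]$, let voter $y$ of $B(i,u,j)$ approve $D_{j-1}\cup\{c_{i,ky+u},c_{i+1,y}\}$. There are enough dummies, as $k-r-1\ge s-1$. Since $k$ is invertible modulo $q$, Lemma 5 holds with $q$ in place of $7$. Choose the multiplicities and guards as in Section 4.3. The election has polynomial size, and the argument of Section 4.4 shows that every run from $W(0,\dots,0)$ traces an ascent. ∎

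## 5 Discussion

The lower bound rests on two facts: polynomially many voters can express exponentially small score differences exactly, and a carry can raise the score without changing the number that a counter stores. The second fact applies to all runs at once, which is why the pivoting rule needs no separate treatment.

Our proof uses a specially chosen initial committee. It also says nothing about finding a local optimum by other means, since in our elections the final committee is easy to write down. For lower bounds from natural initial committees, and for PLS-completeness, see Neoh and Teh [9].
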